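\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}

\begin{document}
\title{Universal bounds for the optimal stopping of the absolute value of a L\'evy process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discounted optimal stopping problem with payoff $|x|$ is studied for a L\'evy process with finite mean.
The length $u$ of the continuation interval is compared with the expected range $E$ of the process up to an exponential time whose parameter is the discount rate.
It is proved that $1.18\,E\leq u\leq 2E$ for every such process.
If the process is symmetric, or if its jump measure is unimodal, the lower constant is raised to the root $\beta=1.1996\ldots$ of $\beta\tanh\beta=1$, which is attained by Brownian motion.
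The constants $\beta$ and $2$ cannot be improved, even for compound Poisson processes with two-sided exponential jumps.
It is also shown that, for a given finite $E$, driftless Brownian motion has the smallest range in the convex order among all L\'evy processes.
\end{abstract}

\section{Introduction}
For the payoff $x^+$, the optimal stopping threshold of a L\'evy process is the mean $E_2$ of its supremum up to an exponential time; see \cite{DLT} for random walks and \cite{Mordecki}.
For $x^-$ it is the mean $-E_1$ of the infimum.
With the payoff $|x|$ the two sides interact, and the process is stopped when it leaves a larger interval $(-x_1,x_2)$.

\cite{MO} proved a verification theorem for two-sided problems, and used it to find this interval for a compound Poisson process with two-sided exponential jumps.
For that process, their Remark 4 locates the length $u=x_1+x_2$ by
\begin{equation}\label{eq:old}
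E_1+E_2\leq u\leq E_1(1+F_2)+E_2(1+F_1),
\end{equation}
where $F_1,F_2>1$ depend on the parameters of the model.

The aim of this paper is to determine how far \eqref{eq:old} can be improved, and for which processes.
Put $E=E_1+E_2$ and let $\beta=1.1996\ldots$ be the positive root of $\beta\tanh\beta=1$. We prove that
\begin{equation}\label{eq:new}
\beta E\leq u\leq 2E
\end{equation}
for every L\'evy process with finite mean that is symmetric or has a unimodal jump measure.
The second class allows any drift and any Gaussian part. It contains the process of Mordecki and Oli\'u Eguren, the Kou, variance gamma, CGMY and normal inverse Gaussian processes, and the stable processes of index greater than one.
Both constants are optimal already for two-sided exponential jumps.
For an arbitrary L\'evy process with finite mean we prove \eqref{eq:new} with $1.18$ in place of $\beta$.
The best lower constant in full generality is thus determined to within two per cent; we do not know whether it equals $\beta$.

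Earlier work on two-sided problems consists mainly of verification results and of solutions for particular classes of processes.
Representations of the value function through the supremum and the infimum are due to \cite{MS} and \cite{CST}, and \cite{AMS} obtain one for Dynkin games.
\cite{ChangSheu} solve the perpetual strangle for a class of jump diffusions, and \cite{EgamiKoike} give a constructive method for spectrally negative processes.
We are not aware of earlier bounds of the form \eqref{eq:new}, other than $u\geq E$.

Our proofs use the process reflected at two barriers, for which see \cite{AAGP}.
The link between stopping and reflection is a classical idea (\cite{KS}), and so is a recursion in the width of the interval (\cite{Baxter}).
We prove the identities of this kind that we need, without claiming them as new.
In the symmetric case we average a subadditivity inequality, as \cite{Lorden} did for the overshoot.
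The main new ingredient is the comparison with Brownian motion in Lemma \ref{lemma:head}.

The paper is organized as follows.
Section \ref{section:results} states the results.
Section \ref{section:cp} proves the general bounds for compound Poisson processes, and Section \ref{section:sharp} obtains the constant $\beta$.
Section \ref{section:limit} passes to arbitrary L\'evy processes.
Section \ref{section:example} shows that the constants are optimal.

\section{Bounds for the optimal thresholds}\label{section:results}
Let $X=\{X_t\colon t\geq0\}$ be a L\'evy process, not identically zero, with $X_0=0$ and $\E|X_1|<\infty$. For $z\in i\R$ we have $\E e^{zX_t}=e^{t\psi(z)}$, where
$$
\psi(z)=\mu z+\frac{\sigma^2}{2}z^2+\int_\R(e^{zy}-1-zy)\Pi(dy).
$$
We call $X$ \emph{symmetric} if $X$ and $-X$ have the same law.
We call $\Pi$ \emph{unimodal} if it has a density that is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$; the density may vanish on either side.

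Fix $r>0$, let $e_r$ be an independent exponential time of parameter $r$, and define
$$
M=\sup_{t\leq e_r}X_t,\qquad I=\inf_{t\leq e_r}X_t,\qquad R=M-I,
$$
$$
E_1=-\E I,\qquad E_2=\E M,\qquad E=E_1+E_2=\E R.
$$
The value function of the problem is
$$
V(x)=\sup_\tau\E\left(e^{-r\tau}|x+X_\tau|\right),
$$
where $\tau$ runs over all stopping times and the payoff is zero on $\{\tau=\infty\}$.
It is finite and $1$-Lipschitz. By the general theory (\cite{Shiryaev}), it is optimal to stop on leaving the continuation region $\{x\colon V(x)>|x|\}$.

\begin{theorem}\label{theorem:1}
Let $X$ be a non-zero L\'evy process with finite mean, and let $r>0$.
\begin{itemize}
\item[\rm(a)] The continuation region is an interval $(-x_1,x_2)$ containing $0$, and $E_i\leq x_i\leq E$ for $i=1,2$.
\item[\rm(b)] Its length $u=x_1+x_2$ satisfies
$$
\frac{2\beta^2}{1+\beta^2}\,E\leq u\leq 2E,\qquad\text{where }\ \frac{2\beta^2}{1+\beta^2}=1.18006\ldots
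$$
\item[\rm(c)] If $X$ is symmetric, or if $\Pi$ is unimodal, then $u\geq\beta E$.
\end{itemize}
\end{theorem}

The same argument gives a sharp inequality for the range, with no assumption of symmetry or unimodality.

\begin{theorem}\label{theorem:2}
For every non-zero L\'evy process with finite mean,
\begin{equation}\label{eq:range}
\E\min(R,v)\leq E\tanh(v/E),\qquad v>0.
\end{equation}
\end{theorem}

\begin{remark}
For driftless Brownian motion $\P(R>v)=\cosh^{-2}(v/E)$, see \cite{Imhof}, so equality holds in \eqref{eq:range}.
Hence, for a given $E$, this process minimizes $\E f(R)$ for every convex $f$. For instance, $\E R^2\geq(2\log2)(\E R)^2$.
\end{remark}

Both theorems are first proved for compound Poisson processes. The proofs are completed in Section \ref{section:limit}.

\section{The compound Poisson case}\label{section:cp}
In this section and the next, $X$ is a compound Poisson process of intensity $\lambda$. Its jumps $\xi_1,\xi_2,\dots$ are integrable and take both signs with positive probability.
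Put $S_n=\xi_1+\dots+\xi_n$ and $q=\lambda/(\lambda+r)$.
The number $N$ of jumps before $e_r$ is independent of the walk $S$, and $\P(N\geq n)=q^n$.
Given $i\in\{1,2\}$, we write $j$ for the other index.

\subsection{The walk between two barriers}
For $0\leq y\leq v$, let $Y_0=y$ and let $Y_n$ be the point of $[0,v]$ nearest to $Y_{n-1}+\xi_n$.
We call $0$ barrier $1$ and $v$ barrier $2$. The corrections made at the barriers up to time $N$ are called \emph{pushes}, and their totals are
$$
L_1(y,v)=\sum_{n=1}^N(Y_{n-1}+\xi_n)^-,\qquad L_2(y,v)=\sum_{n=1}^N(Y_{n-1}+\xi_n-v)^+.
$$
Let $B_i(v)$ be the mean of $L_i$ when $Y$ starts at barrier $i$, let $A_i(v)$ be its mean when $Y$ starts at barrier $j$, and put $D_i=B_i-A_i$.
Let $p_i(y)$ be the probability, starting at $y$, that there is a push and the first one is at barrier $i$.
Finally, let $a_i(v)$ be the probability that $L_i>0$ when $Y$ starts at barrier $j$. Thus
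$$
a_2(v)=\P\Big(\max_{0\leq k\leq n\leq N}(S_n-S_k)>v\Big),
$$
and likewise for $a_1$ with $-S$. Both functions are non-increasing, with values in $(0,1)$.

By the Markov property, $A_i-a_iB_i$ is the expected size of the first push at barrier $i$ (zero if there is none), starting at barrier $j$. Therefore
\begin{equation}\label{eq:o}
o_i:=\frac{A_i-a_iB_i}{1-a_i}=A_i-\frac{a_i}{1-a_i}D_i\geq0.
\end{equation}

\begin{lemma}\label{lemma:ode}
The functions $A_i,B_i$ are Lipschitz and, for almost every $v$,
\begin{equation}\label{eq:ode}
A_i'=-\frac{a_i}{1-a_1a_2},\qquad B_i'=-\frac{a_1a_2}{1-a_1a_2}.
\end{equation}
Also $A_i(0)=B_i(0)$, $A_i(\infty)=0$, $B_i(\infty)=E_i$, and
\begin{equation}\label{eq:D}
D_i(v)=\int_0^vp_i(y)dy,\qquad D_1(v)+D_2(v)=\E\min(R,v).
\end{equation}
\end{lemma}
\begin{proof}
For fixed jumps, $L_i$ is piecewise linear in $(y,v)$, with Lipschitz constant at most a multiple of $N$. So we may differentiate under the expectation almost everywhere. By symmetry it suffices to treat $i=2$.

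Start at $0$ and raise the upper barrier by a small $\delta$. For all but finitely many $v$ the following happens.
The two walks agree until the first upper push, which is reduced by $\delta$.
They then differ by $\delta$, and have equal upper pushes, until the next lower push. At that time they merge, and the cycle starts again.
The expected number of reduced pushes is $a_2+a_2(a_1a_2)+a_2(a_1a_2)^2+\cdots$, which gives $A_2'$.
If each walk starts at its upper barrier, a lower push must come before the first reduction. This multiplies the sum by $a_1$ and gives $B_2'$.

For $v\geq R$ we have $L_2(0,v)=0$ and $L_2(v,v)=M$. As $L_2\leq\sum_{n\leq N}|\xi_n|$, the limits at infinity follow.
A small change of $y$ affects only the first push, which gives the first formula in \eqref{eq:D}.
There is no push exactly when $-I\leq y\leq v-M$, a set of length $(v-R)^+$. This gives the second formula.
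\end{proof}

In particular, for $v>0$,
\begin{equation}\label{eq:basic}
0<A_i<B_i,\qquad B_i\geq E_i,\qquad B_1-B_2=E_1-E_2.
\end{equation}

\begin{lemma}\label{lemma:thresholds}
The continuation region is an interval $(-x_1,x_2)$ containing $0$ and, with $u=x_1+x_2$,
\begin{equation}\label{eq:x}
x_i=B_i(u)+A_j(u),\qquad E_i\leq x_i\leq E.
\end{equation}
Moreover, if $\eta>0$ and either $0\leq x\leq x_2-3\eta$ or $0\leq-x\leq x_1-3\eta$, then
\begin{equation}\label{eq:gap}
V(x)-|x|\geq\eta\P(R<\eta).
\end{equation}
\end{lemma}
\begin{proof}
Nothing is gained by stopping between jumps, so $V(x)=\max(|x|,W(x))$ with $W(x)=q\E V(x+\xi_1)$.
The function $W$ is $q$-Lipschitz and $W(0)>0$. Hence $\{W>|x|\}$ is a bounded interval $(-x_1,x_2)$, and $V=W$ on its closure.
Outside the interval, $V$ equals its value at the nearest endpoint plus the distance to that endpoint. Iterating $V=W$ therefore gives
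$$
V(y-x_1)=\E L_1(y,u)+\E L_2(y,u),\qquad 0\leq y\leq u.
$$
The choices $y=0$ and $y=u$ give the identity in \eqref{eq:x}, and $x_i\geq E_i$ follows from \eqref{eq:basic}.
The derivative in $y$ is $p_2-p_1$. So $1-|V'|\geq\P(R<\eta)$ at almost all points of the interval at distance at least $\eta$ from both ends. Integrating from $x$ to the threshold on the same side gives \eqref{eq:gap}.

For the upper bound, put $w(y)=\E(y+M-u)^+$ and $p=\P(M>u)$.
Conditioning on the first jump gives $w(y)=q\E w(y+\xi_1)$ for $y\leq u$.
Also $w(y)=w(u)+y-u$ for $y>u$ and, by convexity, $w(y)\geq w(0)-p|y|$ for $y<0$.
Iterating, we get $w(y)\geq\E L_2(y,u)-p\E L_1(y,u)$ on $[0,u]$.
Add the cases $y=0$ and $y=u$, and use $A_1(u)+B_1(u)\leq u$:
$$
A_2(u)+B_2(u)\leq E_2+\E(M-u)^++u\P(M>u)\leq2E_2.
$$
By \eqref{eq:basic}, $x_1=A_2(u)+B_2(u)+E_1-E_2\leq E$. The bound for $x_2$ is symmetric.
\end{proof}

\subsection{Brownian coordinates}
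Call $(A_1,A_2,B_1,B_2)$ a \emph{state} if $0<A_i<B_i$.
Given a state, let $\gamma$ be the smaller root of $\gamma(B_1+B_2-\gamma)=A_1A_2$.
The left side exceeds the right side at $\gamma=A_i$, so $0<\gamma<\min(A_1,A_2)$. Define positive numbers $m_i$ and $s_i$ by
$$
m_i=B_i-\gamma,\qquad b_i=e^{-2s_i}=\gamma/A_j,
$$
and put $m=m_1+m_2$ and $b=b_1b_2$. From $A_1A_2=\gamma(m+\gamma)$ we obtain
\begin{equation}\label{eq:coord}
\gamma=\frac{mb}{1-b},\qquad A_i=\frac{mb_i}{1-b},\qquad m_1m_2=B_1B_2-A_1A_2,
\end{equation}
\begin{equation}\label{eq:m}
m^2=(B_1+B_2)^2-4A_1A_2.
\end{equation}
It follows that $\sum_i(B_i\pm A_i)=m(1\pm b_1)(1\pm b_2)/(1-b)$, that is,
\begin{equation}\label{eq:sums}
\sum_i(B_i+A_i)=\frac{2m}{\tanh s_1+\tanh s_2},\qquad
\sum_i(B_i-A_i)=\frac{2m}{\coth s_1+\coth s_2}.
\end{equation}
The central quantity is
\begin{equation}\label{eq:T}
T=\frac{2(m_1^2s_1+m_2^2s_2)}{m}\geq\frac{2m}{1/s_1+1/s_2},
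\end{equation}
where the inequality is that of Cauchy and Schwarz.
As motivation, a Brownian motion with drift between barriers at distance $v$ has $m_i=E_i$, $s_i=v/(2E_i)$ and $T=v$. We show that jumps can only make $T$ smaller than $v$.

For later use we allow a shift. Given constants $c_1,c_2\geq0$, the \emph{shifted state} at $v$ has components $A_i(v)-c_i$ and $B_i(v)-c_i$, and is defined as long as $A_i(v)>c_i$ for $i=1,2$.
We write $m^c(v)$ and $T^c(v)$ for its values of $m$ and $T$. It also satisfies \eqref{eq:ode}, and
\begin{equation}\label{eq:shift}
(A_i-c_i)-a_i(B_i-c_i)=(1-a_i)(o_i-c_i).
\end{equation}

\begin{lemma}\label{lemma:head}
If $o_i\geq c_i$ on $(0,v_0]$ for $i=1,2$, then $T^c(v_0)\leq v_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:o}, $A_i>o_i\geq c_i$, so the shifted state is defined on $(0,v_0]$. In this proof $A_i,B_i,T$ refer to the shifted state.
By \eqref{eq:shift}, $0\leq a_i\leq\bar a_i:=A_i/B_i$. By \eqref{eq:ode},
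\begin{equation}\label{eq:biaffine}
(1-a_1a_2)(1-T')=1+a_1\partial_{A_1}T+a_2\partial_{A_2}T+a_1a_2(\partial_{B_1}T+\partial_{B_2}T-1).
\end{equation}
For a fixed state, the right side is affine in each $a_i$. So it is non-negative on $[0,\bar a_1]\times[0,\bar a_2]$ if it is non-negative at the four corners. At $(0,0)$ it equals $1$.

At $(\bar a_1,\bar a_2)$, by \eqref{eq:coord}, the velocities \eqref{eq:ode} are
$$
A_i'=-\frac{A_iB_j}{m_1m_2},\qquad B_i'=-\frac{A_1A_2}{m_1m_2}.
$$
The same velocities are obtained by keeping $m_1,m_2$ fixed and setting $s_i'=1/(2m_i)$.
Indeed, in that motion $b'=-bm/(m_1m_2)$, so $B_i'=\gamma'=-A_1A_2/(m_1m_2)$, and
$$
A_i'=\Big(\frac{\gamma}{b_j}\Big)'=-\frac{A_i(m+\gamma-m_i)}{m_1m_2}=-\frac{A_iB_j}{m_1m_2}.
$$
Along this motion $T'=1$, so \eqref{eq:biaffine} vanishes at this corner.

For the corner $(\bar a_1,0)$, differentiate with respect to $A_1$:
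$$
\partial\gamma=\frac{b_2}{1-b},\quad
\partial(2s_1)=-\frac1{mb_1},\quad
\partial(2s_2)=-\frac{b_2}{m},\quad
\partial\frac{m_i^2}{m}=-\frac{2m_1m_2}{m^2}\,\partial\gamma.
$$
As $B_1/A_1=(m_1/b_1+m_2b_2)/m$, we find
$$
\frac1{\bar a_1}+\partial_{A_1}T=\frac{m_1m_2}{m^2b_1}\left(1+b-\frac{2b\log(1/b)}{1-b}\right).
$$
This is non-negative, because $\sinh h\geq h$ for $h=\log(1/b)$. The corner $(0,\bar a_2)$ is symmetric. Hence $T'\leq1$ almost everywhere.

As $v\downarrow0$, $A_i$ and $B_i$ tend to a common positive limit $l_i$, say with $l_1\leq l_2$.
Then $\gamma\to l_1$, so $m_1\to0$ and $s_2\to0$, while $m_2$ and $s_1$ stay bounded.
Thus $T\leq2(m_1s_1+m_2s_2)\to0$, and the lemma follows.
\end{proof}

We also need the derivative of $m^c$. From \eqref{eq:ode}, \eqref{eq:m} and \eqref{eq:shift},
\begin{equation}\label{eq:mprime}
\frac{d}{dv}(m^c)^2=\frac{4}{1-a_1a_2}\sum_ia_j(1-a_i)(o_i-c_i).
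\end{equation}
The constant $\beta$ enters through the following elementary fact.

\begin{lemma}\label{lemma:beta}
Suppose that $u,m,s_1,s_2>0$ and $c\geq0$ satisfy
$$
u=\frac{2m}{\tanh s_1+\tanh s_2}+2c,\qquad\frac1{s_1}+\frac1{s_2}\geq\frac{2m}{u}.
$$
Then $m+c\leq u/\beta$.
\end{lemma}
\begin{proof}
Take $u=1$, and put $y_0=1/\beta$ and $\varphi(y)=\tanh(1/y)$, so that $\varphi(y_0)=y_0$.
We have $\varphi'=-1/h^2$, where
$$
h(y)=y\cosh(1/y)=\sum_{n\geq0}\frac{y^{1-2n}}{(2n)!}.
$$
Here $h'(y_0)=0$, and the series shows that $h''>0$ and $h'''<0$.
Consequently $|\varphi'|\leq h(y_0)^{-2}=\beta^2-1$, and $h(y_0-d)\geq h(y_0+d)$ for $0\leq d<y_0$.
The last inequality says that $\varphi(y_0+d)+\varphi(y_0-d)$ is non-increasing in $d$. So $\varphi(y_1)+\varphi(y_2)\leq2y_0$ whenever $y_1+y_2=2y_0$.
As $\varphi$ is decreasing and Lipschitz, we deduce
$$
t:=\tfrac12(\tanh s_1+\tanh s_2)\leq y_0+(\beta^2-1)(y_0-m)^+.
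$$
By hypothesis $2c=1-m/t$. If $m\geq y_0$, then $t\leq y_0$, which forces $m=y_0$ and $c=0$.
If $m=y_0-\eta$ with $\eta>0$, then
$$
2c\leq1-\frac{y_0-\eta}{y_0+(\beta^2-1)\eta}\leq\beta^3\eta<2\eta,
$$
since $\beta<1.2$. In both cases $m+c\leq y_0$.
\end{proof}

\begin{lemma}\label{lemma:general}
Inequality \eqref{eq:range} holds, and $u\geq2\beta^2E/(1+\beta^2)$.
\end{lemma}
\begin{proof}
Take $c_1=c_2=0$. By \eqref{eq:o}, \eqref{eq:T} and Lemma \ref{lemma:head}, $1/s_1+1/s_2\geq2m/v$ for every $v>0$.
By \eqref{eq:mprime}, $m$ is non-decreasing, and by \eqref{eq:m} its limit is $E$.
The function $y\mapsto\coth(1/y)$ is increasing and convex, since its derivative is $(y\sinh(1/y))^{-2}$.
So \eqref{eq:D} and \eqref{eq:sums} give
$$
\E\min(R,v)=\frac{2m}{\coth s_1+\coth s_2}\leq m\tanh(v/m)\leq E\tanh(v/E).
$$
Now take $v=u$. By \eqref{eq:x}, $u=\sum_i(B_i+A_i)$. Thus Lemma \ref{lemma:beta} applies with $c=0$, and $m\leq u/\beta$. By \eqref{eq:sums},
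$$
\frac{D_1+D_2}{u}=\tanh s_1\tanh s_2\leq\Big(\frac{\tanh s_1+\tanh s_2}2\Big)^2=\frac{m^2}{u^2}\leq\frac1{\beta^2}.
$$
Therefore $2E\leq2(B_1+B_2)=u+D_1+D_2\leq u(1+\beta^{-2})$.
\end{proof}

\section{On the optimal constant}\label{section:sharp}
The only step in the last proof that is not exact for driftless Brownian motion is $E\leq B_1+B_2$.
To avoid it we need an upper bound for $o_i$ beyond $u$.

\begin{lemma}\label{lemma:criterion}
Suppose that there are constants $c_i\in[0,A_i(u))$ such that $o_i\leq c_i$ on $[u,\infty)$ for $i=1,2$, and $T^c(u)\leq u$. Then $u\geq\beta E$.
\end{lemma}
\begin{proof}
Put $c=c_1+c_2$, and let $[u,v^*)$, with $v^*\leq\infty$, be the largest interval on which the shifted state is defined.
By \eqref{eq:mprime}, $m^c$ is non-increasing there.
As $v\uparrow v^*$ we have $(A_1-c_1)(A_2-c_2)\to0$. So by \eqref{eq:m} and \eqref{eq:basic} the limit of $m^c$ is at least $E-c$, and hence $m^c(u)+c\geq E$.
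By \eqref{eq:x}, \eqref{eq:sums} and \eqref{eq:T}, the shifted state at $u$ satisfies the hypotheses of Lemma \ref{lemma:beta}. Thus $m^c(u)+c\leq u/\beta$.
\end{proof}

\subsection{Unimodal jumps}
\begin{lemma}\label{lemma:unimodal}
If $\Pi$ is unimodal with a bounded density, then $o_1$ and $o_2$ are non-increasing, and $u\geq\beta E$.
\end{lemma}
\begin{proof}
The second claim follows from the first, by Lemmas \ref{lemma:head} and \ref{lemma:criterion} with $c_i=o_i(u)$.
By symmetry it suffices to treat $o_2$.

Start $Y$ at $0$, and let $\nu_v$ be the law of $v-Y_N$ given that there is no upper push. Summing over the time of the first upper push in \eqref{eq:o} gives
$$
o_2(v)=\frac q{1-q}\int\E(\xi_1-t)^+\,\nu_v(dt).
$$
So it is enough to show that $\Psi_v(z)=\nu_v[z,\infty)$ is non-decreasing in $v$.

We use two descriptions of $\nu_v$. First, $Y$ starts afresh at each lower push. Hence $\nu_v$ is proportional to the measure
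\begin{equation}\label{eq:occupation}
\sum_{n\geq0}q^n\P(v-S_n\in dt;\ S_0,\dots,S_n\in[0,v]).
\end{equation}
Second, reversing the order of $\xi_1,\dots,\xi_N$ preserves $\max_{k\leq n\leq N}(S_n-S_k)$ and turns $S_N-I$ into $M$.
Hence, for $z\in[0,v]$,
$$
(1-a_2(v))\Psi_v(z)=\P\Big(z+M\leq v,\ \max_{k\leq n\leq N}(S_n-S_k)\leq v\Big),
$$
which is the probability of no upper push starting at $z$. Note that $\Psi_v=1$ on $(-\infty,0]$ and $\Psi_v=0$ on $(v,\infty)$. Conditioning on the first step,
$$
\Psi_v(z)=k_v+q\E\Psi_v(z+\xi_1),\quad 0\leq z\leq v,\qquad\text{where }k_v=\frac{1-q}{1-a_2(v)}.
$$

Let $v<v'$ and $d=\Psi_{v'}-\Psi_v$, and let $f$ be the density of $\xi_1$. Subtracting the two equations and iterating, we get for $z\in[0,v]$
\begin{equation}\label{eq:d}
d(z)=\E\sum_{n<\tau}q^n\chi(z+S_n),\qquad
\chi(z)=k_{v'}-k_v+q\int_v^{v'}\Psi_{v'}(t)f(t-z)dt,
\end{equation}
where $\tau$ is the exit time of $z+S$ from $[0,v]$. Outside $[0,v]$ we have $d\geq0$.
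By unimodality $\chi$ is non-decreasing on $[0,v]$, and its oscillation is at most $\|f\|_\infty(v'-v)$.
As $d(0)=0$, \eqref{eq:occupation} shows that $\int\chi(v-t)\nu_v(dt)=0$. Define
$$
\varepsilon(v)=\sup\{\Psi_s(z)-\Psi_{s'}(z)\colon 0\leq s\leq s'\leq v,\ z\in\R\}\in[0,1].
$$
Since $\Psi_s\leq\Psi_v+\varepsilon(v)$ for $s\leq v$, integration by parts gives
\begin{equation}\label{eq:piece}
\int\chi(v-t)\nu_s(dt)\geq-\eta,\qquad\text{where }\eta=\|f\|_\infty(v'-v)\varepsilon(v).
\end{equation}
Cut the sum in \eqref{eq:d} at the times when $z+S$ reaches a new strict minimum. A piece that starts at $y$ lasts until the exit from $[y,v]$.
By \eqref{eq:occupation} and \eqref{eq:piece} with $s=v-y$, the discounted sum of $\chi+\eta$ over this piece has non-negative conditional mean. Adding the pieces,
$$
\Psi_v-\Psi_{v'}\leq\frac{\|f\|_\infty}{1-q}(v'-v)\,\varepsilon(v).
$$
Put $\delta=(1-q)/(2\|f\|_\infty)$. If $\varepsilon(v_0)=0$, this inequality gives $\varepsilon(v_0+\delta)\leq\varepsilon(v_0+\delta)/2$, and so $\varepsilon(v_0+\delta)=0$.
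As $\varepsilon(0)=0$, the function $\varepsilon$ vanishes identically.
\end{proof}

\subsection{Symmetric jumps}
The functions $o_i$ need not be monotone for a symmetric process, as jumps of size $\pm1$ show. We replace them by a monotone majorant.

\begin{lemma}\label{lemma:symmetric}
If $X$ is symmetric, then $u\geq\beta E$.
\end{lemma}
\begin{proof}
We drop the index from $a_i,A_i,D_i,o_i$. Put
$$
Z=1+\frac1a>2,\qquad K(v)=\int_0^v\frac{dy}{a(y)}.
$$
Then $K'=Z-1$ and, by \eqref{eq:ode}, $D'=1/Z$. So $K>2D$, and we define $s=s(v)>0$ by $K/D=2\cosh^2s$. We claim that
\begin{equation}\label{eq:Z}
1+\cosh s\leq Z\leq2\cosh^2s.
\end{equation}
As $Z$ is non-decreasing, $K\leq v(Z-1)$ and $D\geq v/Z$. So $Z(Z-1)\geq2\cosh^2s$, which gives the left inequality.
For the right one, let $0<y<v$. The walk reflected only at $0$ and started there exceeds $y$ by time $N$ with probability $a(y)$.
The probability of an upper push increases with the starting point, and from $y$ it equals $p_2(y)+p_1(y)a(v)$. Therefore
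$$
a(v)\geq a(y)\big(p_2(y)+p_1(y)a(v)\big).
$$
Divide by $a(y)a(v)$ and integrate over $y\in(0,v)$. By \eqref{eq:D} we obtain $K\geq DZ$, and \eqref{eq:Z} is proved.

Now define
$$
\bar o=A-\frac{D^2}{K-2D}=A-\frac{D}{2\sinh^2s}.
$$
By \eqref{eq:o} and \eqref{eq:Z}, $0\leq o=A-D/(Z-2)\leq\bar o$.
Put $\rho=(Z-2)/(2\sinh^2s)\in(0,1]$. As $A'=-(Z-1)/(Z(Z-2))$, differentiation gives
$$
\bar o\,'=\frac{(Z+1)\rho^2-2\rho-(Z-1)}{Z(Z-2)}=\frac{(\rho-1)\big((Z+1)\rho+Z-1\big)}{Z(Z-2)}\leq0.
$$
Thus $c_1=c_2=\bar o(u)$ lies in $[0,A(u))$ and bounds $o$ on $[u,\infty)$.
By \eqref{eq:sums}, the shifted state at $u$ has $s_1=s_2=s$ and $m=2D\coth s$. So $T^c(u)=H(u)$, where
$$
H(v)=2D(v)\,s(v)\coth s(v).
$$
By Lemma \ref{lemma:criterion}, it remains to show that $H(v)\leq v$.

Write $H=D\,\Phi(\kappa)$, with $\kappa=K/D=2\cosh^2s$ and $\Phi(\kappa)=2s\coth s$. Then
$$
\Phi'(\kappa)=\frac{\sinh s\cosh s-s}{2\sinh^3s\cosh s}>0,\qquad
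H'=\frac\Phi Z+\Big(Z-1-\frac\kappa Z\Big)\Phi'.
$$
The quadratic polynomial $Z(H'-1)$ in $Z$ vanishes at $Z=\kappa$, and factors as
$$
Z(H'-1)=\Phi'\cdot(Z-\kappa)(Z-Z_0),\qquad Z_0=\frac{2s\sinh^2s}{\sinh s\cosh s-s}-1.
$$
The inequality $Z_0\leq1+\cosh s$ is equivalent to the non-negativity of
$$
(2+\cosh s)\sinh s-s(1+2\cosh s)=\sum_{n\geq2}\frac{4^n-4n}{(2n+1)!}\,s^{2n+1},
$$
so it holds. By \eqref{eq:Z}, $Z_0\leq Z\leq\kappa$, and hence $H'\leq1$ almost everywhere.
Finally $H(0+)=0$, because $D(0)=0$ and $s$ is bounded near $0$ by \eqref{eq:Z}.
\end{proof}

\section{Passage to general L\'evy processes}\label{section:limit}
\begin{proof}[Proof of Theorems \ref{theorem:1} and \ref{theorem:2}]
Choose finite measures $\Pi_n\uparrow\Pi$ as follows. If $\Pi$ is unimodal with density $\pi$, take the density $\min(\pi,n)$. Otherwise restrict $\Pi$ to $\{|y|>1/n\}$.
Put $d_n=\mu-\int y\Pi_n(dy)$. Add to $\Pi_n$ upward and downward exponential jumps of parameter $k_n$, with respective intensities
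$$
\tfrac14(\sigma^2+1/n)k_n^2\pm\tfrac12d_nk_n,
$$
where $k_n\geq n$ is so large that both are positive.
The added measure has first moment $d_n$ and second moment $\sigma^2+1/n$, and its third absolute moment tends to $0$.
Let $X^n$ be the compound Poisson process with the resulting jump measure, and mark its quantities with the index $n$.
Section \ref{section:cp} applies to $X^n$. Under either hypothesis in (c), so does Lemma \ref{lemma:unimodal} or Lemma \ref{lemma:symmetric}.
It remains to prove that all the quantities involved converge.

We have $\psi^n\to\psi$, so $X^n\to X$ in law in the Skorokhod space (\cite{JS}, Corollary VII.3.6). Hence $R^n\to R$ in law.
Separate the jumps of $\Pi_n$ of size greater than one, which are dominated by those of $X$. What remains has mean and variance bounded by a constant times $t$.
So $(X^n_t)_n$ is uniformly integrable for each $t$, and
\begin{equation}\label{eq:moment}
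\E|X^n_t|\leq C(t+\sqrt t),
\end{equation}
with $C$ independent of $n$. The same bound holds for $X$.
The Wiener-Hopf factorization (\cite{Bertoin}, Theorem VI.5) gives $E=\int_0^\infty e^{-rt}\E|X_t|\,dt/t$. Thus $E^n\to E$ by dominated convergence. In the same way $E^n_i\to E_i$, using $X_t^\pm$ in place of $|X_t|$.

Let $V_\delta$ be the value when stopping is allowed only at multiples of $\delta$. Rounding stopping times up and using \eqref{eq:moment},
$$
V_\delta\leq V\leq e^{r\delta}\big(V_\delta+C(\delta+\sqrt\delta)\big),
$$
and the same holds for $X^n$.
The function $V_\delta$ is $1$-Lipschitz, $V_\delta-|x|$ is bounded, and $V_\delta(x)=\max(|x|,e^{-r\delta}\E V_\delta(x+X_\delta))$.
So $\|V^n_\delta-V_\delta\|_\infty$ is at most $(e^{r\delta}-1)^{-1}$ times the $L^1$ Wasserstein distance between the laws of $X^n_\delta$ and $X_\delta$, which tends to $0$.
Therefore $V^n\to V$ pointwise.

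If $x>\liminf x^n_2$, then $V(x)=x$. If $0\leq x<\limsup x^n_2$, then \eqref{eq:gap} gives, for small $\eta$,
$$
V(x)-x\geq\eta\liminf\P(R^n<\eta)\geq\eta\P(R<\eta)>0.
$$
Hence $x^n_2$ has a limit $x_2$, and similarly $x^n_1$ has a limit $x_1$.
As $V$ is continuous and $V(0)>0$, both limits are positive and the continuation region of $X$ is $(-x_1,x_2)$.
The inequalities of Lemmas \ref{lemma:thresholds}, \ref{lemma:general}, \ref{lemma:unimodal} and \ref{lemma:symmetric} now pass to the limit.
\end{proof}

\section{An application}\label{section:example}
We return to the process of \cite{MO}, with exponential jumps of parameters $\alpha_1$ (downward) and $\alpha_2$ (upward) and intensities $\lambda_1,\lambda_2$.
Its jump measure is unimodal, so \eqref{eq:new} holds for all values of the parameters. This improves both sides of \eqref{eq:old} strictly. No further improvement of the constants is possible.

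\begin{theorem}\label{theorem:3}
For driftless Brownian motion, $u=\beta E$.
For compound Poisson processes with symmetric two-sided exponential jumps, $u/E$ takes every value in $(\beta,2)$.
\end{theorem}
\begin{proof}
For Brownian motion, $E_1=E_2=\sigma/\sqrt{2r}$. The function $E_1\cosh(x/E_1)/\sinh\beta$ is $r$-harmonic, majorizes $|x|$, and touches it exactly at $\pm\beta E_1$.
So it equals $V$ between these two points, which are the thresholds.

Now take $\alpha_1=\alpha_2=\alpha$ and $\lambda_1=\lambda_2$, and put $\theta=\sqrt{r/(r+2\lambda_1)}\in(0,1)$.
The roots of $\psi(z)=r$ are $\pm\alpha\theta$, and $E=2(1-\theta)/(\alpha\theta)$.
In this case, the equation for $u$ in Theorem 3 of \cite{MO} says that $z=u/E$ solves
\begin{equation}\label{eq:z}
z=\frac{1+e^{-2(1-\theta)z}}{1-\frac{1-\theta}{1+\theta}\,e^{-2(1-\theta)z}}.
\end{equation}
The right side is continuous in $(\theta,z)\in[0,1]\times(0,\infty)$ and non-increasing in $z$. So the root is unique and continuous in $\theta\in[0,1]$.
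At $\theta=0$ the equation is $z=\coth z$, with root $\beta$. At $\theta=1$ it is $z=2$.
\end{proof}

\subsection{Numerical examples}
When all five parameters equal one, $E=1.464$ and \eqref{eq:z} gives $u=2.07$.
The bounds \eqref{eq:old} place $u$ in $[1.46,3.33]$, and the bounds \eqref{eq:new} place it in $[1.75,2.93]$.

Our second example shows that the lower bound cannot be refined by matching $E_1$ and $E_2$ separately with a Brownian motion with drift.
For such a motion, smooth pasting gives
$$
u=E\,\frac{(1+e^{-u/E_1})(1+e^{-u/E_2})}{1-e^{-u/E_1-u/E_2}}.
$$
If $E_1=1$ and $E_2=0.05$, the right side exceeds $1.05+1.05e^{-u}$.
Now take exponential jumps with $\alpha_2=20$, choose the intensities so that $\psi(z)=r$ has roots $-1$ and $10$, and let $\alpha_1\to\infty$.
Then $E_1\to1$ and $E_2=0.05$, and the equation in Theorem 3 of \cite{MO} tends to
$$
u=\frac{1.05+\frac{22}{21}e^{-u}+\frac{11}{20}e^{-10u}+\frac{23}{42}e^{-11u}}{1-\frac{10}{21}e^{-11u}}.
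$$
On $[E,2E]=[1.05,2.1]$ the right side is less than $1.05+1.048e^{-u}+10^{-4}$, which is less than $1.05+1.05e^{-u}$.
So, for large $\alpha_1$, this process has a shorter continuation interval than the Brownian motion with drift that has the same $E_1$ and $E_2$.

\begin{thebibliography}{99}
\bibitem[Andersen et al.(2015)]{AAGP} Andersen, L. N., Asmussen, S., Glynn, P. W. and Pihlsg{\aa}rd, M. L\'evy processes with two-sided reflection. In \emph{L\'evy Matters V}, Lecture Notes in Math. 2149, Springer, 2015.
\bibitem[Aspirot et al.(2024)]{AMS} Aspirot, L., Mordecki, E. and Sosa, A. Dynkin games for L\'evy processes. arXiv:2410.23509, 2024.
\bibitem[Baxter(1961)]{Baxter} Baxter, G. Polynomials defined by a difference system. \emph{J. Math. Anal. Appl.} 2 (1961), 223--263.
\bibitem[Bertoin(1996)]{Bertoin} Bertoin, J. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem[Chang and Sheu(2013)]{ChangSheu} Chang, M.-C. and Sheu, Y.-C. Free boundary problems and perpetual American strangles. \emph{Quant. Finance} 13 (2013), 1149--1155.
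\bibitem[Christensen et al.(2013)]{CST} Christensen, S., Salminen, P. and Ta, B. Q. Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.} 123 (2013), 1138--1159.
\bibitem[Darling et al.(1972)]{DLT} Darling, D. A., Liggett, T. and Taylor, H. M. Optimal stopping for partial sums. \emph{Ann. Math. Statist.} 43 (1972), 1363--1368.
\bibitem[Egami and Koike(2025)]{EgamiKoike} Egami, M. and Koike, T. A potential-theoretic approach to optimal stopping in a spectrally L\'evy model. arXiv:2506.10538, 2025.
\bibitem[Imhof(1985)]{Imhof} Imhof, J.-P. On the range of Brownian motion and its inverse process. \emph{Ann. Probab.} 13 (1985), 1011--1017.
\bibitem[Jacod and Shiryaev(2003)]{JS} Jacod, J. and Shiryaev, A. N. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem[Karatzas and Shreve(1984)]{KS} Karatzas, I. and Shreve, S. E. Connections between optimal stopping and singular stochastic control I. \emph{SIAM J. Control Optim.} 22 (1984), 856--877.
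\bibitem[Lorden(1970)]{Lorden} Lorden, G. On excess over the boundary. \emph{Ann. Math. Statist.} 41 (1970), 520--527.
\bibitem[Mordecki(2002)]{Mordecki} Mordecki, E. Perpetual options for L\'evy processes in the Bachelier model. \emph{Proc. Steklov Math. Inst.} 237 (2002), 256--264.
\bibitem[Mordecki and Oli\'u Eguren(2021)]{MO} Mordecki, E. and Oli\'u Eguren, F. Two-sided optimal stopping for L\'evy processes. \emph{Electron. Commun. Probab.} 26 (2021), 1--12. Statements are numbered as in arXiv:1912.08171.
\bibitem[Mordecki and Salminen(2007)]{MS} Mordecki, E. and Salminen, P. Optimal stopping of Hunt and L\'evy processes. \emph{Stochastics} 79 (2007), 233--251.
\bibitem[Shiryaev(2008)]{Shiryaev} Shiryaev, A. N. \emph{Optimal Stopping Rules}. Springer, 2008.
\end{thebibliography}
\end{document}
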